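\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bA}{\mathbf A}
\newcommand{\bN}{\mathbf N}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\wbbe}{\widehat{\bbe}}
\newcommand{\weta}{\widehat\eta}
\newcommand{\wka}{\widehat\kappa}
\newcommand{\wth}{\widehat\theta}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{^{\top}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\DeclareMathOperator{\gcm}{gcm}

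\begin{document}

\title{Robust monotone spline estimators in generalized partly linear models: rates for any number of knots and the limit law under flat intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust $B$-spline estimators of Boente, Rodriguez and Vena for generalized partly linear models with a monotone nonparametric component. We remove the upper bound on the number of knots from their rate theorem, allow the knots to depend on the data, and obtain the optimal rate in the supremum norm, although the loss is not convex and the coefficients are not bounded. For the regression parameter, we obtain the rate $n^{-1/2}$ and the limit distribution for every bounded nondecreasing component, with no smoothness or strict monotonicity required. The usual Gaussian expansion holds if and only if a weighted conditional mean of the covariates is constant on each flat interval of that component. Otherwise the limit may be biased and non-Gaussian, and the usual confidence intervals may have arbitrarily small asymptotic coverage. A one-step correction restores normality.
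\end{abstract}

\section{Introduction}

Generalized partly linear models let one covariate act nonparametrically while the others keep a linear effect. We observe independent copies $(y_i,\bx_i,t_i)$, $1\le i\le n$, of a vector $(y,\bx,t)\in\R\times\R^p\times[0,1]$. Given $(\bx,t)$, the response has distribution $F(\cdot,H(u_0),\kappa_0)$, where
\begin{equation}\label{model}
u_0=\bx\tr\bbe_0+\eta_0(t),
\end{equation}
$H^{-1}$ is a known link and $\kappa_0$ is a nuisance parameter. The function $\eta_0:[0,1]\to\R$ is known to be nondecreasing.

Boente, Rodriguez and Vena (2018), referred to below as BRV, estimate $(\bbe_0,\eta_0)$ by minimizing a bounded loss over splines with $k_n$ ordered coefficients. Their main result, Theorem 3.2, assumes that $\eta_0$ has a Lipschitz $r$th derivative, $r\ge1$, and that $k_n\asymp n^\nu$ with $1/(2r+2)<\nu<1/(2r)$. It also takes as hypotheses an entropy bound, a quadratic lower bound for the risk and the consistency of the estimators. It concludes that the $L^2$ error of the fitted predictor is
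\begin{equation}\label{old}
\OP\big(n^{-\min(r\nu,(1-\nu)/2)}\big).
\end{equation}

Related estimators were studied by Huang (2002) and Cheng (2009), who use isotonic least squares, and by Lu (2010) and Du \textsl{et al.} (2013), who use monotone splines. These papers, and the journal version of BRV (Boente \textsl{et al.}, 2020), give normal limits for the regression estimator. The usual proof perturbs the fitted function in a least favourable direction. For the perturbed function to stay monotone, Huang and Cheng take $\eta_0$ strictly increasing. Thresholds and plateaus are thus excluded, and we know of no limit law for the regression estimator that covers them. Non-Gaussian limits are known for finite-dimensional parameters on a boundary (Andrews, 1999), and for the Grenander estimator and its linear functionals on flat regions (Carolan and Dykstra, 1999; Jankowski, 2014). As to uniform convergence, Lebair and Shen (2015) treat constrained splines under least squares. Cattaneo \textsl{et al.} (2024) treat unconstrained $M$-estimators. For splines they need $k_n^2/n\to0$, up to logarithms, and for nonconvex losses they confine the coefficients to a fixed box.

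We keep the estimator of BRV and strengthen \eqref{old} in three ways, under conditions on the loss and the design that can be checked directly.
\begin{itemize}
\item The stochastic term $(k_n/n)^{1/2}$ can be replaced by $n^{-1/3}$, however large $k_n$ is. The error has to be truncated only when $k_n\log n/n\not\to0$ or $\eta_0$ is discontinuous.
\item For continuous $\eta_0$ and $k_n\log n/n\to0$, the uniform error on all of $[0,1]$ is at most of the order of the approximation error plus $(k_n\log n/n)^{1/2}$.
\item The regression estimator converges at rate $n^{-1/2}$ for every nondecreasing $\eta_0$, given only a lower bound on $k_n$. We find its limit law and determine exactly when the classical expansion holds.
\end{itemize}

Section \ref{sec:est} recalls the estimators and Section \ref{sec:main} states the two theorems. Section \ref{sec:flat} examines the effect of flat intervals on inference, and Section \ref{sec:final} has some closing comments. The assumptions are verified for the usual models in Appendix A. The proofs are in Appendix B.

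\section{The robust estimators}\label{sec:est}

Fix an order $\ell\ge2$, and let $B_1,\dots,B_{k_n}$ be the $B$-splines with knots
$$0=\tau_1=\dots=\tau_\ell<\tau_{\ell+1}<\dots<\tau_{k_n}<\tau_{k_n+1}=\dots=\tau_{k_n+\ell}=1,$$
normalized to sum to one. Let $\cG$ be the set of nondecreasing functions on $[0,1]$, and let $\cM_n\subset\cG$ consist of the splines $\sum_j\lambda_jB_j$ with $\lambda_1\le\dots\le\lambda_{k_n}$. For a loss $\rho$, a weight $w\ge0$ and $\theta=(\bbe,g)$, put
$$L_n(\theta,a)=\frac1n\sum_{i=1}^n\rho\big(y_i,\bx_i\tr\bbe+g(t_i),a\big)w(\bx_i),\qquad L(\theta,a)=\E L_n(\theta,a).$$
Given a preliminary estimator $\wka$, we denote by $\wth=(\wbbe,\weta)$ any minimizer of $L_n(\cdot,\wka)$ over $\R^p\times\cM_n$. As in BRV, it is understood that a minimizer exists with probability tending to one. This is automatic for the biweight losses below, and also in the setting of Theorem \ref{thm:rate}b).

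\subsection{The loss function}\label{sec:loss}

In the \textsl{additive error models}, $y=u_0+e$ with $e$ independent of $(\bx,t)$, and the biweight loss is
\begin{equation}\label{tukey}
\rho(y,u,a)=1-\big(1-Q(y-u)/a^2\big)_+^3,\qquad a>0.
\end{equation}
The choice $Q(s)=s^2$ corresponds to partly linear regression. The choice $Q(s)=\exp(s)-s-1$ corresponds to the log-Gamma model, with $y$ the logarithm of the response (Bianco \textsl{et al.}, 2005). In the \textsl{logistic model} there is no nuisance parameter, and the loss of Bianco and Yohai (1996) is
\begin{equation}\label{BY}
\rho(y,u)=y\varphi(-\log H(u))+(1-y)\varphi(-\log(1-H(u)))+G_1(H(u))+G_1(1-H(u)),
\end{equation}
where $G_1(v)=\int_0^v\varphi'(-\log s)\,ds$.

\subsection{The knots}

The intervals between consecutive distinct knots are called cells. We assume throughout that the ratio of the longest to the shortest cell is bounded by a constant, and that $k_n\to\infty$ in probability. Subject to this, the number and position of the knots may depend on the data in any way. The smoothness of $\eta_0$ enters only through
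$$\alpha_n=\min_{g\in\cM_n}\|g-\eta_0\|_\infty.$$
For a random $R_n>0$, $X_n=\OP(R_n)$ means that $X_n/R_n$ is bounded in probability.

\section{Asymptotic results}\label{sec:main}

Write $\theta_0=(\bbe_0,\eta_0)$, $\Psi=\partial\rho/\partial u$, $\chi=\partial\Psi/\partial u$ and $[u]_M=\max(-M,\min(u,M))$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $[0,1]$, and $\|q\|_{BV}$ is $\|q\|_\infty$ plus the total variation of $q$. With many knots, $\weta$ may be very large near the endpoints, so we also use the truncated distance
$$d^2(\theta)=\|\bbe-\bbe_0\|^2\wedge1+\int_0^1\big\{(g-\eta_0)^2\wedge1\big\}.$$

\subsection{Convergence rates}

Let $\cV$ be a compact interval with $\kappa_0$ in its interior. We need the following assumptions.
\begin{itemize}
\item[\textbf{A0.}] $\wka\to\kappa_0$ in probability.
\item[\textbf{A1.}] The density of $t$ is bounded away from $0$ and $\infty$ on $[0,1]$, and the law of $t$ given $\bx$ has no atoms. The function $w(\bx)(1+\|\bx\|^2)$ is bounded, and $\E(w(\bx)|t)$ is bounded away from $0$. If $w(\bx)(\bx\tr\bb-q(t))=0$ a.s.\ for a measurable $q$, then $\bb=\mathbf 0$.
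\item[\textbf{A2.}] The functions $\rho$, $\Psi$ and $\chi$ are bounded and Lipschitz in $(u,a)\in\R\times\cV$, uniformly in $y$.
\item[\textbf{A3.}] For each $R$ there is $c_R>0$ such that, a.s.\ on $\{\|\bx\|\le R\}$,
$$\E\{\rho(y,u_0+s,a)-\rho(y,u_0,a)\,|\,\bx,t\}\ge c_R(s^2\wedge1),\qquad s\in\R,\ a\in\cV.$$
\item[\textbf{A4.}] Let $O_M(y)=\sup_{u\in\R,\,a\in\cV}|\rho(y,u,a)-\rho(y,[u]_M,a)|$. Then $\E(w(\bx)O_M(y)|t)\to0$ as $M\to\infty$, uniformly in $t$.
\end{itemize}

\begin{theorem}\label{thm:rate}
Let $\eta_0\in\cG$ and assume \textbf{A0} to \textbf{A4}.
\begin{itemize}
\item[a)] With no upper bound on $k_n$,
$$d(\wth)=\OP\Big(\min\big\{\alpha_n,(\alpha_n/k_n)^{1/2}\big\}+n^{-1/3}\Big).$$
\item[b)] If $\eta_0$ is continuous and $k_n\log n/n\to0$ in probability, then a minimizer exists with probability tending to one, and
$$\|\wbbe-\bbe_0\|+\|\weta-\eta_0\|_\infty=\OP\Big(\alpha_n+(k_n\log n/n)^{1/2}\Big).$$
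\item[c)] If the conditions of b) hold and the knots are not random, then
$$\|\wbbe-\bbe_0\|+\|\weta-\eta_0\|_2=\OP\Big(\alpha_n+\min\big\{(k_n/n)^{1/2},n^{-1/3}\big\}\Big).$$
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:rate}
BRV use smoothness through the bound $\alpha_n=O(n^{-r\nu})$, which they take from Lu \textsl{et al.} (2007). Whenever that bound holds, c) gives \eqref{old} for all $0<\nu<1$, and a faster rate for $\nu>1/3$. We keep $\alpha_n$ explicit because sign constraints on spline coefficients can limit the order of approximation (de Boor and Daniel, 1974).

If $\eta_0$ has H\"older smoothness $s$, then $\alpha_n=O(k_n^{-s})$ in two standard cases (see de Boor, 2001). For $s\le2$, take as coefficients the values of $\eta_0$ at the knot averages. For $2<s\le\ell$ and $\eta_0'>0$ on $[0,1]$, take a quasi-interpolant, whose coefficients are eventually increasing. Suitable choices of $k_n$ then give the $L^2$ rate $n^{-s/(2s+1)}$ and the uniform rate $(\log n/n)^{s/(2s+1)}$, the optimal orders of Stone (1982). The class of BRV has $s=r+1$, so for $r=1$ we obtain $n^{-2/5}$ where \eqref{old} gives at best $n^{-1/3}$. By a), the rate $n^{-1/3}$ in $d$ needs no smoothness once $k_n\ge n^{2/3}$.
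\end{remark}

\begin{remark}
No entropy bound or consistency of $\wth$ is assumed. Some of our conditions do not appear in the theorem of BRV, among them the conditions on the law of $t$, the Lipschitz continuity of $\chi$ and \textbf{A4}. The bound on $w(\bx)\|\bx\|^2$ is the one they use to check their entropy condition. Appendix A verifies \textbf{A2} to \textbf{A4} for the models of Section \ref{sec:loss}.
\end{remark}

\subsection{The regression parameter}

Put $\xi_a=-w(\bx)\Psi(y,u_0,a)$ and $\omega_a=w(\bx)\E(\chi(y,u_0,a)|\bx,t)$, and omit the subscript when $a=\kappa_0$. Define a measure on $[0,1]$ by $\mu(S)=\E\,\omega\I_S(t)$, and let
$$\bmm(t)=\frac{\E(\omega\bx|t)}{\E(\omega|t)},\qquad \bN(s)=\int_0^s\bmm\,d\mu,\qquad \bA=\E\,\omega(\bx-\bmm(t))(\bx-\bmm(t))\tr.$$
Under \textbf{A1} to \textbf{A3}, $\bA$ is positive definite, the density of $\mu$ is bounded away from $0$ and $\infty$, and $\E(\xi_a|\bx,t)=0$; see Appendix B. Hence
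\begin{equation}\label{ZW}
\bZ_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\bx_i-\bmm(t_i))\qquad\text{and}\qquad s\mapsto\frac1{\sqrt n}\sum_{i=1}^n\xi_i\I_{[0,s]}(t_i),
\end{equation}
where $\xi_i$ is $\xi$ at the $i$th observation, converge jointly to a centred Gaussian pair $(\bZ,W)$. The process $W$ has continuous paths. Let $\boldsymbol\Sigma$ be the covariance matrix of $\bZ$.

A \textsl{flat interval} is a maximal nonempty open interval on which $\eta_0$ is constant. We call a function of $s\in[0,1]$ convex, or affine, if it is so as a function of $\mu([0,s])$. In this sense, $\gcm_If$ is the greatest convex minorant of $f$ on $I$, and $\gcm=\gcm_{[0,1]}$. For $f\in C[0,1]$ define
$$\Gamma f=f-\gcm_{\overline F}f\quad\text{on each flat interval }F,\qquad \Gamma f=0\quad\text{elsewhere.}$$
There may be infinitely many flat intervals. We add two assumptions.
\begin{itemize}
\item[\textbf{A5.}] $\bmm$ has a right-continuous version of bounded variation.
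\item[\textbf{A6.}] Either $\omega_a=c(a)\omega$ for constants $c(a)$, $a\in\cV$, or $\wka-\kappa_0=\OP(n^{-1/4})$.
\end{itemize}
The first alternative in \textbf{A6} holds in all the models of Section \ref{sec:loss}.

\begin{theorem}\label{thm:law}
Let $\eta_0\in\cG$ and assume \textbf{A0} to \textbf{A6}. Suppose that, in probability,
\begin{equation}\label{knots}
k_n/\log n\to\infty\qquad\text{and}\qquad\sqrt n\,\alpha_n/k_n\to0.
\end{equation}
\begin{itemize}
\item[a)] $\sqrt n(\wbbe-\bbe_0)$ converges in distribution to the unique solution $\bb$ of
\begin{equation}\label{limit}
\bA\bb+\int_0^1\Gamma(W-\bb\tr\bN)\,d\bmm=\bZ.
\end{equation}
\item[b)] On each compact subset of a flat interval, $\sup|\weta-\eta_0|=\OP(n^{-1/2})$.
\item[c)] If $\bmm$ is constant on each flat interval, and in particular if $\eta_0$ is strictly increasing, then
\begin{equation}\label{linear}
\sqrt n(\wbbe-\bbe_0)=\bA^{-1}\bZ_n+\oP(1),
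\end{equation}
so the limit is $N(\mathbf0,\bA^{-1}\boldsymbol\Sigma\bA^{-1})$. Conversely, if $\E(\Psi^2(y,u_0,\kappa_0)|\bx,t)>0$ a.s.\ and \eqref{linear} holds, then $\bmm$ is constant on each flat interval.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\alpha_n$ is bounded, \eqref{knots} holds for every $\eta_0\in\cG$ when $k_n/\sqrt n\to\infty$. If $\alpha_n=O(k_n^{-s})$, it suffices that $k_n/n^{1/(2s+2)}\to\infty$, so no undersmoothing is needed. For $s=2$, this covers the $BIC$ rule of BRV, which selects $k_n$ in a range of order $n^{1/5}$.

At the other extreme, take $k_n\ge n$ so large that no $B_j$ is nonzero at two design points. Then $\cM_n$ produces every nondecreasing sequence of fitted values. Parts a) and c) therefore also hold for the isotonic $M$-estimator, which minimizes $L_n$ over $\R^p\times\cG$.
\end{remark}

\section{The effect of flat intervals}\label{sec:flat}

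The integral in \eqref{limit} can dominate even in a very regular model. Fix an integer $J\ge1$. Let $t\sim\mathcal U(0,1)$, $v\sim\mathcal U(-1,1)$ and $e\sim N(0,1)$ be independent, and set
$$x=v-\cos(2\pi Jt),\qquad y=\beta_0x+\eta_0(t)+e.$$
Here $\eta_0$ is any $C^\infty$ nondecreasing function whose flat intervals are $((j-1)/J,(j-1/2)/J)$, $1\le j\le J$. Use the loss \eqref{tukey} with $Q(s)=s^2$ and a fixed $a$, and a bounded weight of compact support that equals one on $[-2,2]$. Then \textbf{A0} to \textbf{A6} hold, and the classical variance $\Sigma/A^2$ does not depend on $J$.

\begin{proposition}\label{prop:example}
In this model, under \eqref{knots}, the limit $b_J$ of $\sqrt n(\widehat\beta-\beta_0)$ has negative mean and is not normally distributed. Moreover, $b_J\to-\infty$ in probability as $J\to\infty$. Hence, for any fixed $z$, the asymptotic coverage of $\widehat\beta\pm z\{\Sigma/(nA^2)\}^{1/2}$ tends to zero as $J\to\infty$.
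\end{proposition}

The standard one-step device removes this effect, and it does not require the flat intervals to be located. Let $\widehat r_i=-w(\bx_i)\Psi(y_i,\bx_i\tr\wbbe+\weta(t_i),\wka)$.

\begin{proposition}\label{prop:onestep}
Under the conditions of Theorem \ref{thm:law}, let $\widehat\bA\to\bA$ in probability, $\|\widehat\bmm-\bmm\|_1=\oP(1)$ and $\|\widehat\bmm\|_{BV}=\OP(1)$. Then, for every $\eta_0\in\cG$, the expansion \eqref{linear} holds with $\wbbe$ replaced by
$$\widetilde\bbe=\wbbe-\widehat\bA^{-1}\frac1n\sum_{i=1}^n\widehat r_i\,\widehat\bmm(t_i).$$
\end{proposition}

In the additive error models $\bmm(t)=\E(w\bx|t)/\E(w|t)$. One may then take for $\widehat\bmm$ the $w$-weighted means of the $\bx_i$ over $K_n$ equal bins, with $K_n\to\infty$ and $K_n^3=O(n)$. Indeed, averaging $\bmm$ over bins does not increase its variation, and the sampling errors of the bin means add up to $\OP(K_n^{3/2}n^{-1/2})$. For $\widehat\bA$ one may take the sample mean of $w\chi(y,\bx\tr\wbbe+\weta,\wka)(\bx-\widehat\bmm)(\bx-\widehat\bmm)\tr$.

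\section{Final comments}\label{sec:final}

The order constraint protects the estimator against an excess of knots, but it can bias the regression estimator where $\eta_0$ is flat. When flat intervals cannot be ruled out, $\widetilde\bbe$ is the safer basis for inference. Like those of BRV, our results concern global minimizers of a bounded loss. We do not claim that \textbf{A5} or \eqref{knots} is necessary.

\appendix
\numberwithin{equation}{section}
\section{Appendix: The assumptions in particular models}

\subsection{The logistic case}

In \eqref{BY}, let $\varphi$ be bounded and nondecreasing, with $\varphi'$ and $\varphi''$ bounded, $\varphi''$ Lipschitz and $\varphi'>0$ on $[0,\log2]$. Differentiation gives $\Psi(y,u)=(H(u)-y)\nu(u)$, where
$$\nu=(1-H)\varphi'(-\log H)+H\varphi'(-\log(1-H))>0.$$
This yields \textbf{A2}. The expectation in \textbf{A3} equals $\int_0^s\{H(u_0+v)-H(u_0)\}\nu(u_0+v)\,dv$, which is at least $c_R(s^2\wedge1)$ for bounded $u_0$. Finally, $\rho(0,\cdot)$ and $\rho(1,\cdot)$ have limits at $\pm\infty$, which gives \textbf{A4}.

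\subsection{The regression and log-Gamma models}

Write \eqref{tukey} as $\varrho_a(y-u)$, with $\cV\subset(0,\infty)$. Suppose that the density $f$ of $e$ is a continuous, strictly decreasing function of $Q$. This covers normal, Student and log-Gamma errors. Condition \textbf{A2} is immediate, as $\varrho_a=1$ outside a fixed compact set. For the same reason, $O_M(y)=0$ when $|y|\le M-C$. Since $\eta_0$ is bounded and $w(\bx)\to0$ as $\|\bx\|\to\infty$, \textbf{A4} follows.

Let $K_a(s)=\E\varrho_a(e-s)-\E\varrho_a(e)$. The function $1-\varrho_a$ is a mixture of indicators of the intervals $\{Q\le v\}$. These are level sets of $f$, so a translation strictly reduces their probability. Hence $K_a(s)>0$ for $s\ne0$. Also $K_a''(0)=-\int\varrho_a'\,df>0$, and $K_a(s)\to1-\E\varrho_a(e)>0$ as $|s|\to\infty$, uniformly in $a$. Continuity and compactness give \textbf{A3}.

To see that the minimum of $L_n$ is attained, note that the vectors of fitted values form a polyhedron. Take a minimizing sequence in which each coordinate converges or tends to $\pm\infty$. Projections of polyhedra are closed, so some feasible vector has all the finite limits as its coordinates. The loss in the other coordinates tends to its supremum, so this vector is a minimizer.

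\section{Appendix: Proofs}

We write $k=k_n$ and $h=1/k$. The symbols $P$ and $P_n$ denote integration with respect to the law of $(y,\bx,t)$ and the empirical measure, with estimators and knots held fixed. The constants $c,C>0$ do not depend on $n$ or on the knots, and may change from line to line. We abbreviate ``with probability tending to one'' as w.h.p., use outer probability where needed, and assume that $\wka\in\cV$.

We use the following standard facts.
\begin{itemize}
\item[(S1)] $ch\|\lambda\|^2\le\|\sum_j\lambda_jB_j\|_2^2\le Ch\|\lambda\|^2$, $\int B_j\ge ch$ and $\|B_j\|_{BV}\le C$ (de Boor, 2001).
\item[(S2)] A polynomial $q$ of degree less than $\ell$ satisfies $|q|\ge\frac12\sup_J|q|$ on a subinterval of $J$ of length $c|J|$. This follows from Markov's inequality for $q'$.
\item[(S3)] For every probability measure, the monotone functions bounded by $M$ have $L^2$ bracketing entropy at most $C_M/\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). The same then holds for $\{\|q\|_{BV}\le M\}$. Classes with this entropy bound are Donsker.
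\item[(S4)] Suppose that a uniformly bounded class has $Pf^2<r^2$ and bracketing integral $\mathcal J$ up to $r$. Then $\sqrt n\,\E\sup_f|(P_n-P)f|\le C\mathcal J\{1+\mathcal J/(r^2\sqrt n)\}$ (ibid., Lemma 3.4.2).
\end{itemize}

Let $f_{\theta,a}=w(\bx)\{\rho(y,\bx\tr\bbe+g(t),a)-\rho(y,u_0,a)\}$. If $\|\bbe-\bbe_0\|\le1$ and $\bar\theta=(\bbe,[g]_{2M})$, then
\begin{equation}\label{clip}
|f_{\theta,a}-f_{\bar\theta,a}|\le F_M\,\I_{\{|g(t)|>2M\}},\qquad F_M=2wO_M+C/M^2.
\end{equation}
Indeed, if $|\bx\tr\bbe|\le M$ the two predictors have the same truncation at $M$, and otherwise $w\le C/M^2$. By \textbf{A4}, $\E(F_M|t)\to0$ uniformly in $t$. Note also that \textbf{A2} and \textbf{A3} imply $\E(\xi_a|\bx,t)=0$.

\subsection{Proof of Theorem \ref{thm:rate}a)}

\begin{lemma}\label{lem:pop}
For all $\bbe$, all measurable $g$ and all $a\in\cV$, $c\,d^2(\theta)\le Pf_{\theta,a}\le C\,d^2(\theta)$.
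\end{lemma}

\begin{proof}
Put $\bb=\bbe-\bbe_0$ and $\Delta=\bx\tr\bb+g(t)-\eta_0(t)$. Taylor's formula and the boundedness of $\rho$ give $Pf_{\theta,a}\le C\,\E w(\Delta^2\wedge1)\le Cd^2(\theta)$.

Let $w_R=w\I_{\{\|\bx\|\le R\}}$. For large $R$, $\E(w_R|t)\ge c$. The vectors $\bb$ such that $\bx\tr\bb$ is a.s.\ a function of $t$ on $\{w_R>0\}$ form subspaces that decrease with $R$. Their intersection is $\{\mathbf0\}$ by \textbf{A1}, so we can fix $R$ for which the subspace is trivial. By \textbf{A3}, $Pf_{\theta,a}\ge c\,\E w_R(\Delta^2\wedge1)$. Let $\bx^*$ be a conditionally independent copy of $\bx$ given $t$. Then
$$C\,\E w_R(\Delta^2\wedge1)\ge\E\,w_R(\bx)w_R(\bx^*)\big[\{(\bx-\bx^*)\tr\bb\}^2\wedge1\big]\ge c(\|\bb\|^2\wedge1).$$
The last step holds because the middle term is nondecreasing along rays and is a positive definite quadratic form for $\|\bb\|\le1/(2R)$. Finally,
$$c\int\{(g-\eta_0)^2\wedge1\}\le2\,\E w_R(\Delta^2\wedge1)+C(\|\bb\|^2\wedge1).\qedhere$$
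\end{proof}

Apply the lemma to $\theta_0+s(\bb,q)$, with $q$ bounded, and let $s\to0$. We get
\begin{equation}\label{coercive}
\E\,\omega_a(\bx\tr\bb+q(t))^2\ge c(\|\bb\|^2+\|q\|_2^2).
\end{equation}
This gives the properties of $\mu$ and $\bA$ stated in Section \ref{sec:main}.

The next lemma extends the usual $n^{-1/3}$ argument for bounded monotone functions (van de Geer, 2000) to unbounded ones.

\begin{lemma}\label{lem:global}
There are random variables $U_n=\OP(n^{-2/3})$ such that, for all $\theta\in\R^p\times\cG$ and $a\in\cV$,
$$c\,d^2(\theta)-U_n\le P_nf_{\theta,a}\le C\,d^2(\theta)+U_n.$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pop}, it suffices to prove that, for each $\gamma>0$ and uniformly in $(\theta,a)$,
\begin{equation}\label{goal}
|(P_n-P)f_{\theta,a}|\le C\gamma\,d^2(\theta)+\OP(n^{-2/3}),
\end{equation}
with $C$ independent of $\gamma$.

\textsl{Step 1.} We show that $\sup_{\theta,a}|(P_n-P)f_{\theta,a}|=\oP(1)$, which settles the case $d(\theta)\ge1$. Discretize $a\in\cV$ and $u\in[-M,M]$ with mesh $\epsilon$. This changes $w\rho$ by at most $wO_M+C\epsilon$. It therefore suffices to prove a uniform law of large numbers for $F\I_S$, where $F\ge0$ is a fixed bounded function and $S=\{\bx\tr\bbe+g(t)>0\}$, with $\bbe\in\R^p$ and $g\in\cG$.

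Split $[0,1]$ into $K$ equal intervals $J_j$. On each of them, replace $g$ by its value at the left or at the right endpoint. This gives sets $S^-\subset S\subset S^+$ that belong to a VC class depending only on $K$. For each $\bx$, the set $S^+\setminus S^-$ meets at most one $J_j$. Hence $P(S^+\setminus S^-)\le\E\max_j\PP(t\in J_j|\bx)$, which tends to zero as $K\to\infty$ by \textbf{A1}.

\textsl{Step 2.} Let $d(\theta)<1$. Fix $M\ge\|\eta_0\|_\infty+1$ with $\E(F_M|t)\le\gamma$, and put $E(s)=[0,s]\cup[1-s,1]$. By monotonicity,
\begin{equation}\label{ends}
\{|g|>\|\eta_0\|_\infty+1\}\subset E(d^2(\theta)).
\end{equation}
Chebyshev's inequality gives $\PP(|(P_n-P)F_M\I_{E(s)}|>\gamma s)\le C/(\gamma^2ns)$. Summing over $s=2^jn^{-2/3}$, $j\ge0$, we find that w.h.p.\ $(P_n+P)F_M\I_{E(s)}\le C\gamma(s+n^{-2/3})$ for all $s$. Since $d(\bar\theta)\le d(\theta)$, \eqref{clip} reduces \eqref{goal} to the case $\|g\|_\infty\le2M$.

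\textsl{Step 3.} Let $\|\bbe-\bbe_0\|\le1$ and $\|g\|_\infty\le2M$. The function $f_{\theta,a}$ is uniformly Lipschitz in $(\bbe,g(t),a)$. By (S3), this class has bracketing entropy $O(1/\epsilon)$. Also $Pf_{\theta,a}^2\le Cd^2(\theta)$. Thus (S4) gives
$$\E\sup_{d(\theta)\le r,\,a\in\cV}|(P_n-P)f_{\theta,a}|\le C_M(r/n)^{1/2},\qquad r\ge n^{-1/3}.$$
Let $r_j=2^jKn^{-1/3}$ with $K\ge1$. The probability that, for some $j\ge1$, the supremum at $r_j$ exceeds $\gamma r_{j-1}^2$ is at most $C_M\gamma^{-1}K^{-3/2}$. Outside this event, $|(P_n-P)f_{\theta,a}|\le\gamma\max\{d^2(\theta),K^2n^{-2/3}\}$. This proves \eqref{goal}.
\end{proof}

Every $g=\sum_j\lambda_jB_j\in\cM_n$ satisfies
\begin{equation}\label{coef}
g(\tau_j)\le\lambda_j\le g(\tau_{j+\ell}).
\end{equation}
Take a best uniform approximation of $\eta_0$ in $\cM_n$, and move its $j$th coefficient to the nearest point of $[\eta_0(\tau_j),\eta_0(\tau_{j+\ell})]$. This preserves the order, and by \eqref{coef} no coefficient moves by more than $\alpha_n$. Call the resulting spline $g_n=\sum_j\lambda_j^0B_j$. At each point, $|g_n-\eta_0|$ is at most the oscillation of $\eta_0$ within distance $Ch$. Hence
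\begin{equation}\label{approx}
\|g_n-\eta_0\|_\infty\le2\alpha_n,\qquad\|g_n-\eta_0\|_1\le Ch,\qquad\|g_n-\eta_0\|_2^2\le C\alpha_n(\alpha_n\wedge h).
\end{equation}
Let $\Theta_n=\{\theta\in\R^p\times\cM_n:L_n(\theta,\wka)\le L_n((\bbe_0,g_n),\wka)\}$. Lemma \ref{lem:global} gives
\begin{equation}\label{level}
\sup_{\theta\in\Theta_n}d^2(\theta)\le C\alpha_n(\alpha_n\wedge h)+CU_n.
\end{equation}
Since $\wth\in\Theta_n$, part a) follows. \qed

\subsection{Proof of Theorem \ref{thm:rate}b) and c)}

Choose constants $h_n$ with $nh_n/\log n\to\infty$ such that w.h.p.\ all cells are longer than $h_n$. For a fixed $M$, let $\mathcal F$ consist of the functions $f_{\theta,a}$ with $g\in\cG$, together with
$$q,\qquad w\Psi(y,\bx\tr\bbe+g,a)q,\qquad w\chi(y,u_0,a)q,\qquad w\chi(y,u_0,a)x_lq,$$
where $g\in\cG$, $\|g\|_\infty\le M$, $q=q(t)$, $\|q\|_{BV}\le M$ and $x_l$ is a coordinate of $\bx$. In all cases $\|\bbe-\bbe_0\|\le1$ and $a\in\cV$.

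\begin{lemma}\label{lem:local}
Uniformly over $f\in\mathcal F$ and intervals $J\subset[0,1]$ with $|J|\ge h_n$, we have $(P_n-P)f\I_J=\oP(1)|J|$. Moreover, w.h.p., for all intervals $J$ and all $a\in\cV$,
$$|P_n\xi_a\I_J|\le C\big\{(|J|\log n/n)^{1/2}+\log n/n\big\}.$$
\end{lemma}

\begin{proof}
W.h.p.\ each interval $[(i-1)/n,i/n]$ contains at most $C\log n$ design points. Rounding the endpoints of $J$ to this grid thus costs $C\log n/n$ and leaves at most $n^2$ intervals.

Fix $\epsilon>0$. By \eqref{clip}, (S3) and \textbf{A2}, for each $J$ the class $\mathcal F$ is covered by $N_\epsilon$ uniformly bounded brackets of size $\epsilon$ in $L^1(P(\cdot\,|\,t\in J))$. The number $N_\epsilon$ does not depend on $J$. For an endpoint $f$ of a bracket, Bernstein's inequality gives $\PP(|(P_n-P)f\I_J|>\epsilon|J|)\le2\exp(-c_\epsilon nh_n)$. A union bound proves the first claim.

For the second claim, also round $a$ to a grid of mesh $1/n$. Then apply Bernstein's inequality and a union bound to the bounded centred variables $\xi_a\I_J$.
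\end{proof}

\begin{lemma}\label{lem:unif}
W.h.p.\ a minimizer exists, and $\|\weta-\eta_0\|_\infty=\oP(1)$.
\end{lemma}

\begin{proof}
Let $v=\eta_0(1)$, fix $\gamma\in(0,1)$, and let $\epsilon\le\gamma/4$ be small. We claim that w.h.p.\ every $\theta=(\bbe,g)\in\Theta_n$ with $\lambda_k>v+\gamma$ is strictly improved by $\theta^*=(\bbe,g^*)$, where $g^*=\sum_j\{\lambda_j\wedge(v+\epsilon)\}B_j$. The constants below do not depend on $\gamma$ or $\epsilon$.

Put $\bb=\bbe-\bbe_0$ and
$$D(s,t)=\E\big[w\{\rho(y,u_0+\bx\tr\bb+s,a)-\rho(y,u_0,a)\}\,\big|\,t\big].$$
For $\bb=\mathbf0$ we have $c(s^2\wedge1)\le D\le Cs^2$. As $\partial_s^2D$ is Lipschitz, it follows that $\partial_sD\ge cs$ on a fixed interval $[0,s_1]$. A general $\bb$ changes $D$ and $\partial_sD$ by at most $C\|\bb\|$, and by \eqref{level} we may assume $\|\bb\|\le\epsilon^2$. For small $\epsilon$, therefore,
\begin{gather}
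c(s^2\wedge1)-C\epsilon^2\le D(s,t)\le C(s^2+\epsilon^2),\label{D1}\\
D(s+r,t)-D(s,t)\ge c\epsilon(r\wedge1),\qquad\epsilon\le s\le2\epsilon,\ r\ge0.\label{D2}
\end{gather}
To get \eqref{D2}, use the bound on the derivative if $s+r\le s_1$, and \eqref{D1} otherwise.

Choose $\tau\in(0,1/4)$ with $\eta_0(1-4\tau)\ge v-\epsilon$. By \eqref{level}, we may assume $d^2(\theta)<\tau\epsilon^2$. Then each interval of length $\tau$ has a point where $|g-\eta_0|<\epsilon$. Hence $g(1-3\tau)\ge v-2\epsilon$ and $g(1-\tau)\le v+\epsilon$. By \eqref{coef}, for small $h$, any cell on which $g^*\not\equiv g$ lies in $[1-2\tau,1]$, and its active coefficients are at least $v-2\epsilon$. On such a cell, $|g^*-\eta_0|\le2\epsilon$. We bound its gain $P_n(f_{\theta,\wka}-f_{\theta^*,\wka})\I_J$ from below. The $\oP(1)$ terms come from Lemma \ref{lem:local}, and are uniform in $J$ and $\theta$.

\textsl{The last cell.} Here $g(1)=\lambda_k>v+\gamma$. By (S2), $|g-\eta_0|\ge\gamma/4$ on an interval of length $ch$. By \eqref{D1}, the gain is at least $h(c\gamma^2-C\epsilon^2-\oP(1))$.

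\textsl{Cells with active coefficients strictly on both sides of $v+\epsilon$.} There are fewer than $\ell$ of them. By \eqref{D1}, each has gain at least $-h(C\epsilon^2+\oP(1))$.

\textsl{The other cells.} Here $g^*=v+\epsilon$, and $q=g-g^*$ is a nonnegative, nondecreasing polynomial. Let $\bar q=\sup_Jq$. By \eqref{D2} and (S2), the gain under $P$ is at least $c\epsilon h(\bar q\wedge1)$. The gain under $P_n$ differs from it by $\oP(1)h(\bar q\wedge1)$. For $\bar q\ge1$ this is immediate from Lemma \ref{lem:local}. For $\bar q<1$, apply that lemma to the integrand in
$$f_{\theta,a}-f_{\theta^*,a}=\bar q\int_0^1w\Psi(y,\bx\tr\bbe+g^*+sq,a)\,(q/\bar q)\,ds.$$
So w.h.p.\ all these gains are nonnegative.

If $\epsilon$ is small enough relative to $\gamma$, the total gain is positive, and the claim is proved. The same argument applies at the left endpoint, and improved points stay in $\Theta_n$. Thus w.h.p.\ the infimum can be taken over the compact set where $\|\bb\|\le1$ and $\eta_0(0)-\gamma\le\lambda_1\le\dots\le\lambda_k\le\eta_0(1)+\gamma$, and every minimizer lies in this set. Since $d(\wth)=\oP(1)$, $\weta$ is monotone and $\eta_0$ is continuous, uniform convergence follows.
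\end{proof}

A \textsl{block} of a nondecreasing vector $\lambda\in\R^k$ is a maximal set of indices on which $\lambda$ is constant. A vector $e$ is \textsl{admissible} for $\lambda$ if it is nonincreasing on each block. In that case $\lambda-se$ is nondecreasing for small $s>0$. The next lemma is a matrix form, for the monotone case, of the uniform Lipschitz property of Lebair and Shen (2015). We need this form because $\chi$ takes negative values. The exponential weights in its proof are the device of Combes and Thomas (1973).

\begin{lemma}\label{lem:matrix}
Let $G$ be a symmetric $k\times k$ matrix with $|G_{ij}|\le K$, and $G_{ij}=0$ for $|i-j|\ge\ell$. Suppose that its eigenvalues and its row sums are at least $1/K$. Let $\lambda$ and $\lambda^0$ be nondecreasing and put $\delta=\lambda-\lambda^0$. If $e\tr G\delta\le e\tr z$ for every $e$ admissible for $\lambda$, then $\|\delta\|_\infty\le C(K,\ell)\|z\|_\infty$.
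\end{lemma}

\begin{proof}
Let $M=\|\delta\|_\infty$, $\zeta=\|z\|_\infty$ and $v_j=\operatorname{sign}(\delta_j)(|\delta_j|-K\zeta)_+$. Both $\delta$ and $v$ are nonincreasing on each block.

In a given block, the indices with $\delta_j>K\zeta$ form an initial segment $S$, so $\I_S$ is admissible. Let $r_j$ be the $j$th row sum of $G$. Then $(G\I_S)_j=r_j\I_S(j)$, except for at most $4\ell$ indices at which the difference is at most $2\ell K$. Hence
$$K^{-1}\sum_{j\in S}\delta_j\le\sum_{j\in S}r_j\delta_j\le|S|\zeta+CM,$$
that is, $\sum_{j\in S}v_j\le CM$. The indices with $\delta_j<-K\zeta$ form a final segment and are treated in the same way. So $\sum|v_j|\le CM$ on each block.

Choose $j_0$ with $|\delta_{j_0}|=M$. Number the blocks consecutively, let $i(j)$ be the block of $j$, and put $p_j=\exp(-\gamma|i(j)-i(j_0)|)$. The vector with entries $e_j=p_j^2v_j$ is admissible. For a small $\gamma=\gamma(K,\ell)$,
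$$e\tr Gv=\sum_{i,j}\frac{p_i}{p_j}G_{ij}(p_iv_i)(p_jv_j)\ge\Big\{\frac1K-2\ell K(\exp(\gamma\ell)-1)\Big\}\sum_jp_j^2v_j^2\ge\frac{(M-K\zeta)_+^2}{2K}.$$
On the other hand, $\sum_j|e_j|\le CM$ and $\|\delta-v\|_\infty\le K\zeta$. Thus $e\tr Gv\le e\tr z-e\tr G(\delta-v)\le CM\zeta$. The two bounds give $M\le C\zeta$.
\end{proof}

Let $\widehat r=-w\Psi(y,\bx\tr\wbbe+\weta,\wka)$, and let $\widehat\lambda$ be the coefficient vector of $\weta$. The first-order conditions for $\wth$ are
\begin{equation}\label{KKT}
P_n\widehat r\,\bx=\mathbf0,\qquad P_n\widehat r\sum_je_jB_j\ge0\quad\text{for every $e$ admissible for }\widehat\lambda.
\end{equation}
From now on put $\bb=\wbbe-\bbe_0$. With $\Delta=\bx\tr\bb+\weta-\eta_0$, we have
$$\widehat r=\xi_{\wka}-\bar\omega\Delta,\qquad\bar\omega=w\int_0^1\chi(y,u_0+s\Delta,\wka)\,ds.$$
Here $|\bar\omega-w\chi(y,u_0,\wka)|\le Cw(|\Delta|\wedge1)$. By \textbf{A1}, part a) and Lemma \ref{lem:unif}, $w(1+\|\bx\|)|\Delta|=\oP(1)$ uniformly, and $P_n(|\Delta|\wedge1)=\oP(1)$. Lemma \ref{lem:local} and the law of large numbers then give, uniformly in $i$ and $j$,
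\begin{equation}\label{gram}
\begin{gathered}
P_n\bar\omega B_iB_j=P\omega_{\wka}B_iB_j+\oP(h),\qquad P_n\bar\omega\bx B_j=P\omega_{\wka}\bx B_j+\oP(h),\\
P_n\bar\omega\bx\bx\tr=P\omega_{\wka}\bx\bx\tr+\oP(1).
\end{gathered}
\end{equation}
Each $B_j$ has bounded variation and a support of length at most $Ch$. So Lemma \ref{lem:local} also gives, w.h.p.,
\begin{equation}\label{noise}
\max_jP_nB_j\le Ch,\qquad\max_j|P_n\xi_{\wka}B_j|\le C(h\log n/n)^{1/2}.
\end{equation}

Let $\delta=\widehat\lambda-\lambda^0$ and $q=\weta-g_n$. The vector $\delta$ is admissible, so \eqref{KKT} implies
$$P_n\bar\omega(\bx\tr\bb+q)^2\le P_n\{\xi_{\wka}-\bar\omega(g_n-\eta_0)\}(\bx\tr\bb+q).$$
By \eqref{gram}, (S1) and \eqref{coercive}, w.h.p.\ the left side is at least $c(\|\bb\|^2+\|q\|_2^2)$. Applying the Cauchy--Schwarz inequality on the right, we obtain
\begin{equation}\label{energy}
\|\bb\|+\|q\|_2\le C\Big[\alpha_n+\|P_n\xi_{\wka}\bx\|+\Big\{k\sum_j(P_n\xi_{\wka}B_j)^2\Big\}^{1/2}\Big].
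\end{equation}

For a nonrandom function $\phi(\bx,t)$,
\begin{equation}\label{sob}
\E\sup_{a\in\cV}(P_n\xi_a\phi)^2\le C\,\E(w^2\phi^2)/n.
\end{equation}
To see this, write $P_n\xi_a\phi$ as its value at $\kappa_0$ plus the integral of its derivative in $a$. The difference quotients of $\xi_a$ are conditionally centred and bounded by $Cw$. By Fatou's lemma, the second moment of the derivative is at most $C\,\E(w^2\phi^2)/n$ for almost every $a$, and \eqref{sob} follows.

In particular, $P_n\xi_{\wka}\bx=\OP(n^{-1/2})$. For nonrandom knots, \eqref{sob} and $\sum_jB_j^2\le1$ show that the right side of \eqref{energy} is $\OP(\alpha_n+(k/n)^{1/2})$. By Lemma \ref{lem:unif}, w.h.p.\ the truncation in part a) has no effect. These two bounds prove c).

For general knots, \eqref{noise} and \eqref{energy} give $\|\bb\|=\OP(\alpha_n+(k\log n/n)^{1/2})$. Set
$$G_{ij}=kP_n\bar\omega B_iB_j,\qquad z_j=kP_n\{\xi_{\wka}-\bar\omega(\bx\tr\bb+g_n-\eta_0)\}B_j.$$
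Then $kP_n\widehat rB_j=(z-G\delta)_j$. By \eqref{KKT}, \eqref{gram}, \eqref{coercive} and (S1), w.h.p.\ Lemma \ref{lem:matrix} applies with a fixed $K$. Together with \eqref{noise}, it gives
$$\|\weta-g_n\|_\infty\le\|\delta\|_\infty\le C\big\{(k\log n/n)^{1/2}+\|\bb\|+\alpha_n\big\}.$$
With \eqref{approx}, this proves b). \qed

\subsection{Proof of Theorem \ref{thm:law}}

Let $\Lambda_0(s)=\int_0^s\eta_0\,d\mu$. The operator $\Gamma$ is positively homogeneous and $2$-Lipschitz in the supremum norm. For continuous $f$, the function $\Gamma f$ vanishes at the ends of each flat interval and is bounded there by the oscillation of $f$. Hence $\Gamma f$ is continuous. The next lemma is the directional derivative of the convex minorant, due to Beare and Moon (2015) and Beare and Fang (2017). We include a short proof.

\begin{lemma}\label{lem:gcm}
For $v>0$, let $\Gamma_vf=f+\Lambda_0/v-\gcm(f+\Lambda_0/v)$. As $v\downarrow0$, $\|\Gamma_vf-\Gamma f\|_\infty\to0$ uniformly over $f$ in compact subsets of $C[0,1]$.
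\end{lemma}

\begin{proof}
All these operators are $2$-Lipschitz, so we may fix $f$. The functions $\Gamma_vf$ are continuous, decrease as $v\downarrow0$, and are at least $\Gamma f$. By Dini's theorem, pointwise convergence suffices.

Fix $s$. Let $l_0$ be an affine function supporting $\Lambda_0$ at $s$, and put $I=\{\Lambda_0=l_0\}$. This set is $\{s\}$ or the closure of a flat interval, and $\Gamma f(s)=f(s)-\gcm_If(s)$ in both cases. Take an affine $l$ with $l<f$ on $I$ and $l(s)\ge\gcm_If(s)-\epsilon$. By compactness, $l+l_0/v\le f+\Lambda_0/v$ on $[0,1]$ for small $v$. Then $\Gamma_vf(s)\le\Gamma f(s)+\epsilon$.
\end{proof}

\begin{lemma}\label{lem:solve}
For $f\in C[0,1]$ and $\mathbf c\in\R^p$, let $T_f(\mathbf c)=\int\Gamma(f-\mathbf c\tr\bN)\,d\bmm$. Then
\begin{equation}\label{mono}
0\le(\mathbf c_1-\mathbf c_2)\tr\{T_f(\mathbf c_1)-T_f(\mathbf c_2)\}\le\int\{(\mathbf c_1-\mathbf c_2)\tr\bmm\}^2\,d\mu.
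\end{equation}
The equation $\bA\mathbf c+T_f(\mathbf c)=\mathbf z$ has a unique solution $\Phi(\mathbf z,f)$. The map $\Phi$ is Lipschitz, and $\Phi(\mathbf0,0)=\mathbf0$.
\end{lemma}

\begin{proof}
Since $\|T_f(\mathbf c)-T_{f^*}(\mathbf c)\|\le C\|f-f^*\|_\infty$, it suffices to prove \eqref{mono} when $f$ has a bounded derivative $\phi$ with respect to $\mu$. Let $\Pi_F$ be the projection of $L^2(F,\mu)$ onto the cone of nondecreasing functions.

On $F$, the slope of the greatest convex minorant of a primitive of a bounded $\psi$ is $\Pi_F\psi$. Indeed, the primitive of the residual is nonnegative, and it vanishes at the ends of $F$ and wherever the slope increases. Integration by parts turns these facts into the conditions that characterize the projection. Another integration by parts gives
\begin{equation}\label{proj}
T_f(\mathbf c)=-\sum_F\int_F\bmm\,(\mathrm{Id}-\Pi_F)(\phi-\mathbf c\tr\bmm)\,d\mu.
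\end{equation}
The map $\mathrm{Id}-\Pi_F$ is monotone and nonexpansive, so \eqref{mono} follows. Thus $\mathbf c\mapsto\bA\mathbf c+T_f(\mathbf c)$ is continuous and strongly monotone, with a modulus that does not depend on $f$. It is therefore a bijection of $\R^p$ with a uniformly Lipschitz inverse, and the remaining claims follow.
\end{proof}

We now show that the primitive of the spline estimator is close to a greatest convex minorant. Put
$$\widetilde\eta=[\weta]_{\|\eta_0\|_\infty+1},\qquad\widetilde\delta=\widetilde\eta-\eta_0,\qquad\bb_n=\sqrt n\,\bb,\qquad v_n=n^{-1/2}+\|\bb\|.$$
Let $r=\widehat r/c(\wka)$, where $c\equiv1$ under the second alternative of \textbf{A6}. By \textbf{A0} and \textbf{A2}, $c(\wka)\to1$ in probability, and \eqref{KKT} holds for $r$. Let $W_n$ be the linear interpolation of the partial-sum process in \eqref{ZW}. As $\xi$ is bounded, the two differ by $O(n^{-1/2})$. Also, $(\bZ_n,W_n)$ converges weakly to $(\bZ,W)$ in $\R^p\times C[0,1]$.

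\medskip
\textsl{Step 1: preliminary rates.} By Theorem \ref{thm:rate}a) and \eqref{knots}, $d^2(\wth)=\oP(n^{-1/2})$. So w.h.p.\ $d^2(\wth)\le\epsilon_n$, for constants $\epsilon_n=o(n^{-1/2})$. Using \eqref{ends} and Markov's inequality for $P_n\I_{E(\epsilon_n)}$, we get
\begin{equation}\label{pre1}
\|\bb\|^2+\|\widetilde\delta\|_2^2+P_n(\weta\ne\widetilde\eta)=\oP(n^{-1/2}).
\end{equation}
We also have
\begin{equation}\label{pre2}
h\|\widetilde\delta\|_\infty=\oP(n^{-1/2}).
\end{equation}
If $\eta_0$ is discontinuous, then $\alpha_n$ is bounded away from zero, so \eqref{knots} gives $h=\oP(n^{-1/2})$. This suffices, because $\widetilde\delta$ is bounded. If $\eta_0$ is continuous, boundedness settles the event $\{k>n^{2/3}\}$. On the complement we apply Theorem \ref{thm:rate}b), after replacing the knots on $\{k>n^{2/3}\}$ by $\lfloor n^{2/3}\rfloor$ uniform ones. It gives the bound $\OP(\alpha_n/k+\{\log n/(kn)\}^{1/2})$, which is $\oP(n^{-1/2})$ by \eqref{knots}.

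\medskip
\textsl{Step 2: linearization.} Let $\phi$ be a coordinate of $\bx$, or a function of $t$ with $\|\phi\|_{BV}\le C$. We claim that, uniformly in $\phi$,
\begin{equation}\label{lin}
P_nr\phi=P_n\xi\phi-P\omega(\bx\tr\bb+\widetilde\delta)\phi+\oP(v_n).
\end{equation}
Define $\widetilde r$ as $r$, with $\widetilde\eta$ in place of $\weta$. By \eqref{pre1}, $P_n(r-\widetilde r)\phi=\oP(n^{-1/2})$. By (S3), w.h.p.\ the functions $(\widetilde r-\xi)\phi$ lie in a fixed Donsker class. Their $L^2(P)$ norms tend to zero uniformly in $\phi$. Hence $(P_n-P)(\widetilde r-\xi)\phi=\oP(n^{-1/2})$.

Next, $P\xi_a\phi=0$ for all $a$. With $\widetilde\Delta=\bx\tr\bb+\widetilde\delta$, Taylor's formula gives
\begin{align*}
\big|P\widetilde r\phi+c(\wka)^{-1}P\omega_{\wka}\widetilde\Delta\phi\big|&\le C\,Pw(1+\|\bx\|)(|\widetilde\Delta|\wedge\widetilde\Delta^2)\\
&\le C\|\bb\|\,P(1\wedge\|\bx\|\|\bb\|)+C\|\widetilde\delta\|_2^2=\oP(v_n).
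\end{align*}
Under the first alternative of \textbf{A6}, $\omega_{\wka}/c(\wka)=\omega$. Under the second, replacing $\omega_{\wka}$ by $\omega$ costs $C|\wka-\kappa_0|(\|\bb\|+\|\widetilde\delta\|_2)=\oP(n^{-1/2})$. This proves \eqref{lin}.

\medskip
\textsl{Step 3: the convex minorant.} Define
$$R_n(s)=P_nr\I_{[0,s]},\qquad\Lambda_n(s)=\int_0^s\widetilde\eta\,d\mu,\qquad S_n=\Lambda_0+n^{-1/2}W_n-\bb\tr\bN.$$
By \eqref{lin}, uniformly on $[0,1]$,
\begin{equation}\label{RS}
R_n=S_n-\Lambda_n+\oP(v_n).
\end{equation}
For $j<k$, the function $C_j=\sum_{i\le j}B_i$ is nonincreasing. It equals one on $[0,\tau_{j+1}]$ and zero on $[\tau_{j+\ell},1]$. By \eqref{KKT}, $P_nrC_j\ge0$, with equality if $\widehat\lambda_j<\widehat\lambda_{j+1}$. Similarly, $R_n(1)=0$. Also $R_n(0)=0$ a.s.

For $s\in[\tau_{j+1},\tau_{j+\ell}]$, the function $\phi=C_j-\I_{[0,s]}$ has $\|\phi\|_{BV}\le3$ and is supported on an interval of length at most $Ch$. By asymptotic equicontinuity, $P_n\xi\phi=\oP(n^{-1/2})$ uniformly in $j$ and $s$. The second term on the right of \eqref{lin} is at most $Ch(\|\bb\|+\|\widetilde\delta\|_\infty)$, which is $\oP(v_n)$ by \eqref{pre2}. So $R_n(s)=P_nrC_j+\oP(v_n)$ uniformly.

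Every cell lies in some $[\tau_{j+1},\tau_{j+\ell}]$ with $j<k$. If $\weta$ is not constant on the cell, $j$ can be chosen with $\widehat\lambda_j<\widehat\lambda_{j+1}$. Let $\mathcal D$ be the union of $\{0,1\}$ and the closed cells on which $\weta$ is not constant. We have shown that, for some $e_n=\oP(v_n)$,
$$S_n\ge\Lambda_n-e_n\quad\text{on }[0,1],\qquad S_n\le\Lambda_n+e_n\quad\text{on }\mathcal D.$$
As $\Lambda_n$ is convex, the first inequality gives $\gcm S_n\ge\Lambda_n-e_n$. The second gives $\gcm S_n\le\Lambda_n+e_n$ on $\mathcal D$. This extends to each component of the complement of $\mathcal D$, because there $\Lambda_n$ is affine and $\gcm S_n$ is convex. Hence
\begin{equation}\label{close}
\|\Lambda_n-\gcm S_n\|_\infty=\oP(v_n).
\end{equation}

The functions $f_n=(W_n-\bb_n\tr\bN)/(1+\|\bb_n\|)$ are tight in $C[0,1]$. Moreover, $S_n-\gcm S_n=v_n\Gamma_{v_n}f_n$ and $v_n=\oP(1)$. From \eqref{RS}, \eqref{close} and Lemma \ref{lem:gcm}, uniformly on $[0,1]$,
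\begin{equation}\label{Rn}
\sqrt nR_n=\Gamma(W_n-\bb_n\tr\bN)+\oP(1+\|\bb_n\|).
\end{equation}

\medskip
\textsl{Step 4: proof of a).} Since $\E(\omega(\bx-\bmm(t))|t)=\mathbf0$, \eqref{lin} and \textbf{A5} give
\begin{equation}\label{score}
\sqrt nP_nr(\bx-\bmm)=\bZ_n-\bA\bb_n+\oP(1+\|\bb_n\|).
\end{equation}
Almost surely, no $t_i$ is a discontinuity point of $\bmm$. As $R_n(1)=0$, summation by parts gives $P_nr\bmm=-\int R_n\,d\bmm$. Combining this with $P_nr\bx=\mathbf0$, \eqref{Rn} and \eqref{score}, we obtain
$$\bA\bb_n+T_{W_n}(\bb_n)=\bZ_n+\oP(1+\|\bb_n\|).$$
By Lemma \ref{lem:solve}, $\bb_n=\Phi(\bZ_n,W_n)+\oP(1+\|\bb_n\|)$. It follows that $\bb_n=\OP(1)$, and then that
\begin{equation}\label{repr}
\bb_n=\Phi(\bZ_n,W_n)+\oP(1).
\end{equation}
The continuous mapping theorem proves a).

\medskip
\textsl{Step 5: proof of b).} By \eqref{RS} and \eqref{Rn},
\begin{equation}\label{En}
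\sqrt n(\Lambda_n-\Lambda_0)=(\mathrm{Id}-\Gamma)(W_n-\bb_n\tr\bN)+\oP(1),
\end{equation}
so this sequence is tight in $C[0,1]$. On a flat interval, $\widetilde\delta$ is nondecreasing. Its values on a compact subset therefore lie between its $\mu$-averages over two fixed intervals, one on each side. These averages are $\OP(n^{-1/2})$. In particular, w.h.p.\ $\widetilde\eta=\weta$ on the compact set, and b) follows.

\medskip
\textsl{Step 6: proof of c).} If $\bmm$ is constant on each flat interval, then $T_f\equiv\mathbf0$, and \eqref{repr} reduces to \eqref{linear}.

Conversely, \eqref{linear} and \eqref{repr} imply $T_W(\bA^{-1}\bZ)=\mathbf0$ a.s. For $\mathbf c\ne\mathbf0$, the conditional variance of $\mathbf c\tr\bZ$ given $W$ is $\min_q\E\,\xi^2(\mathbf c\tr\bx-q(t))^2$. It is positive by \textbf{A1} and the assumption on $\Psi$. So the law of $\bZ$ given $W$ has full support, and by continuity $T_f\equiv\mathbf0$ for some $f\in C[0,1]$. Since $T_f(s\mathbf c)/s\to T_0(\mathbf c)$ as $s\to\infty$, we get $T_0\equiv\mathbf0$. Now use \eqref{proj}, and the fact that a projection onto a cone is orthogonal to its residual:
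$$0=\mathbf c\tr T_0(\mathbf c)=\sum_F\int_F\{(\mathrm{Id}-\Pi_F)(-\mathbf c\tr\bmm)\}^2\,d\mu.$$
Thus $-\mathbf c\tr\bmm$ is nondecreasing on each $F$, for every $\mathbf c$. Hence $\bmm$ is constant on each $F$. \qed

\subsection{Proof of Proposition \ref{prop:example}}

Here $\omega$ is a positive constant, $m(t)=-\cos(2\pi Jt)$, $A=\omega/3$ and $\Sigma=\sigma^2/3$, where $\sigma^2=\E\xi^2$. The process $W/\sigma$ is a standard Brownian motion. It is uncorrelated with $Z$, and hence independent of it. On each flat interval, $m$ increases strictly from $-1$ to $1$. A Brownian path plus a smooth function is not convex on any interval, so a.s.\ $T_W(b)>0$ for all $b$. The variable $b_J$ is integrable because $\Phi$ is Lipschitz. From $Ab_J=Z-T_W(b_J)$ we get $\E b_J<0$.

Since $b_J\le Z/A$,
$$\liminf_{s\to\infty}s^{-2}\log\PP(b_J\le-s)\ge-A^2/(2\Sigma).$$
The function $-N$ is strictly concave on each flat interval, so $\gamma=T_0(1)>0$. For $s>0$ we have $T_W(s)\ge(\gamma s-4J\|W\|_\infty)_+$. By \eqref{mono}, $\{b_J\ge s\}=\{Z\ge As+T_W(s)\}$. Therefore
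$$\PP(b_J\ge s)\le\PP\{Z\ge(A+\gamma/2)s\}+\PP(Z\ge As)\,\PP\{\|W\|_\infty\ge\gamma s/(8J)\}.$$
As $\|W\|_\infty$ has Gaussian tails, $\limsup_{s\to\infty}s^{-2}\log\PP(b_J\ge s)<-A^2/(2\Sigma)$. The two tails of a normal law have the same exponent, so $b_J$ is not normal.

Finally, \eqref{mono} gives $b_J=(Z-T_W(0))/(A+\zeta)$ for a random $\zeta\in[0,\omega]$. By Brownian scaling, $T_W(0)=J^{-1/2}\sum_{j=1}^JY_j$, where the $Y_j$ are independent and positive, with a common law that does not depend on $J$. By the law of large numbers, $T_W(0)\to\infty$ in probability. The law of $Z$ does not depend on $J$, so $b_J\to-\infty$ in probability. \qed

\subsection{Proof of Proposition \ref{prop:onestep}}

Let $q$ be a coordinate of $\widehat\bmm-\bmm$, and put $E_n=\sqrt n(\Lambda_n-\Lambda_0)$. By \eqref{lin},
$$\sqrt nP_nrq=\sqrt nP_n\xi q-\bb_n\tr\int\bmm q\,d\mu-\int q\,dE_n+\oP(1).$$
Since $\|q\|_{BV}=\OP(1)$ and $\|q\|_1=\oP(1)$, the first two terms on the right are $\oP(1)$. For any continuously differentiable $f$,
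$$\Big|\int q\,dE_n\Big|\le2\|q\|_{BV}\|E_n-f\|_\infty+\|f'\|_\infty\|q\|_1.$$
By \eqref{En}, $E_n$ is tight in $C[0,1]$, and a compact set is covered by finitely many arbitrarily small balls with smooth centres. So the third term is $\oP(1)$ too. Using $P_n\widehat r\,\bx=\mathbf0$ and \eqref{score}, we conclude that
$$\sqrt n(\widetilde\bbe-\bbe_0)=\bb_n+\widehat\bA^{-1}\sqrt nP_n\widehat r(\bx-\widehat\bmm)=\bb_n+\bA^{-1}(\bZ_n-\bA\bb_n)+\oP(1),$$
which is the stated expansion. \qed

\section*{References}
\footnotesize
\begin{description}
\item Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \textsl{Econometrica}, \textbf{67}, 1341--1383.
\item Beare, B. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. \textsl{Electron. J. Statist.}, \textbf{11}, 3841--3870.
\item Beare, B. and Moon, J.-M. (2015). Nonparametric tests of density ratio ordering. \textsl{Econometric Theory}, \textbf{31}, 471--492.
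\item Bianco, A., Garc\'{\i}a Ben, M. and Yohai, V. (2005). Robust estimation for linear regression with asymmetric errors. \textsl{Canad. J. Statist.}, \textbf{33}, 511--528.
\item Bianco, A. and Yohai, V. (1996). Robust estimation in the logistic regression model. \textsl{Lecture Notes in Statistics}, \textbf{109}, 17--34. Springer.
\item Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998.
\item Boente, G., Rodriguez, D. and Vena, P. (2020). Robust estimators in a generalized partly linear regression model under monotony constraints. \textsl{TEST}, \textbf{29}, 50--89.
\item Carolan, C. and Dykstra, R. (1999). Asymptotic behavior of the Grenander estimator at density flat regions. \textsl{Canad. J. Statist.}, \textbf{27}, 557--566.
\item Cattaneo, M., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based $M$-estimators. arXiv:2409.05715.
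\item Cheng, G. (2009). Semiparametric additive isotonic regression. \textsl{J. Statist. Plann. Inference}, \textbf{139}, 1980--1991.
\item Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \textsl{Comm. Math. Phys.}, \textbf{34}, 251--270.
\item de Boor, C. (2001). \textsl{A Practical Guide to Splines}, revised edition. Springer.
\item de Boor, C. and Daniel, J. (1974). Splines with nonnegative $B$-spline coefficients. \textsl{Math. Comp.}, \textbf{28}, 565--568.
\item Du, J., Sun, Z. and Xie, T. (2013). $M$-estimation for the partially linear regression model under monotonic constraints. \textsl{Statist. Probab. Lett.}, \textbf{83}, 1353--1363.
\item Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. \textsl{J. Statist. Plann. Inference}, \textbf{107}, 343--351.
\item Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. \textsl{Ann. Statist.}, \textbf{42}, 625--653.
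\item Lebair, T. and Shen, J. (2015). Uniform Lipschitz property of nonnegative derivative constrained $B$-splines and applications to shape constrained estimation. arXiv:1510.05314.
\item Lu, M. (2010). Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints. \textsl{J. Multivariate Anal.}, \textbf{101}, 2528--2542.
\item Lu, M., Zhang, Y. and Huang, J. (2007). Estimation of the mean function with panel count data using monotone polynomial splines. \textsl{Biometrika}, \textbf{94}, 705--718.
\item Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \textsl{Ann. Statist.}, \textbf{10}, 1040--1053.
\item van de Geer, S. (2000). \textsl{Empirical Processes in $M$-Estimation}. Cambridge University Press.
\item van der Vaart, A. and Wellner, J. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer.
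\end{description}

\end{document}
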